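\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\va}{\mathbf a}\newcommand{\vb}{\mathbf b}\newcommand{\vc}{\mathbf c}
\newcommand{\vp}{\mathbf p}\newcommand{\vq}{\mathbf q}\newcommand{\vu}{\mathbf u}
\newcommand{\vw}{\mathbf w}\newcommand{\vx}{\mathbf x}\newcommand{\vy}{\mathbf y}
\newcommand{\cB}{\mathcal B}\newcommand{\cC}{\mathcal C}\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}\newcommand{\cX}{\mathcal X}
\newcommand{\R}{\mathbb R}\newcommand{\Sp}{\mathbb S}
\newcommand{\ang}{\measuredangle}\newcommand{\trp}{\mathsf T}

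\title{Formations with Mutual Field of View Constraints:\\ Bearing-Only Control in 2-D and Hardness in 3-D}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when $n$ robots can reach a desired formation without any of them losing sight of a neighbor. The robots are points, and the sensing graph is fixed, connected and undirected. Each robot has a steerable camera of unlimited range, whose field of view is a circular cone of a common aperture $\phi<\pi$. We show that the set of admissible states is homotopy equivalent to the space of colorings of the graph by unit vectors in which neighbors are more than $\pi-\phi$ apart. In 2-D, the aperture that a graph requires is therefore given by its circular chromatic number, and reachability is decided by integer winding numbers. For planar single integrators we give a time-scheduled controller, without range measurements or communication, that keeps all neighbors in view and converges to the desired bearings whenever any motion can. It needs a compass, a common starting time, one designated robot and a bound on the initial distances between neighbors, and it enlarges the formation. In 3-D, for every fixed aperture, reachability is PSPACE-hard, and the cameras may have to turn through a total angle of $2^{\Omega(\sqrt n)}$.
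\end{abstract}

\section{INTRODUCTION}
A camera tells a robot in which direction a teammate lies, provided that the teammate is in the image. Bearing-only formation control has been very successful in doing without distances: for undirected sensing graphs, simple laws converge globally or almost globally \cite{zhao,tron,acc}. These results assume that every bearing is always available. With a limited field of view (FOV), the motion commanded by such a law can remove the measurements on which it depends.

Karimian and Tron \cite{source} studied this difficulty for one robot with a compass and a steerable camera among static landmarks. They combined a tangential field, which goes around the landmarks, with a normal field, which adjusts the angle that the landmarks subtend, and they proposed formation control as the next step. In a formation, however, each landmark is itself an observer. A robot that moves to improve its own view may spoil the view of a neighbor, and such conflicts propagate around the cycles of the graph. It is then unclear which formations can be reached at all, even by a central planner that knows every position.

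Earlier guarantees concern restricted settings. Backward motion \cite{chesi} and control barrier functions \cite{cbf} have been used to keep features in the image of a single camera. Bearing-only control with a limited FOV was analyzed for two agents in \cite{frank}. Rigidity maintenance \cite{schiano} allows individual edges to be lost. Closest to our problem are two recent results on trees: the barrier design of \cite{decarli}, which measures relative positions, and the convex description of planar sensing limits in \cite{trees}. We are not aware of a characterization of the reachable formations for general graphs with cycles, or of a controller that attains all of them.

\noindent\textbf{\emph{Our approach}.}
We consider point agents on a fixed, connected, undirected graph. All cameras are steerable, have unlimited range, and share an aperture $\phi<\pi$. Our starting point is that if all agents back away along their own optical axes at the same speed, then no view is lost. This motion removes the positions from the problem and leaves a graph coloring problem for the axes (Theorem~\ref{thm:retract}). We draw three conclusions.
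\begin{enumerate}
\item In 2-D, the required aperture has an exact formula (Corollary~\ref{cor:chi}), and winding numbers are the only obstruction to reaching a formation (Theorem~\ref{thm:winding}).
\item In 2-D, single integrators can converge to every reachable set of desired bearings without ranges or communication (Theorem~\ref{thm:control}). They need a compass, a common starting time, one designated agent and a bound on the initial edge lengths. The controller enlarges the formation and does not regulate its final scale.
\item In 3-D, reachability is PSPACE-hard for every fixed aperture (Theorem~\ref{thm:hard}). Unless $\mathrm P=\mathrm{PSPACE}$, no efficiently checkable criterion exists there.
\end{enumerate}

Several ingredients come from other areas. Convex cells indexed by winding numbers are known for networks on the torus \cite{winding}, and related cycle invariants govern circular recoloring \cite{brewster}. The rule by which our cameras turn adapts the idea of asynchronous unison \cite{unison}, in which a clock advances only if it is not ahead of its neighbors. The 3-D proof uses a rigidity statement in the spirit of \cite{bq} to build a linkage that computes, as in \cite{hjw}.

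\section{NOTATION AND PRELIMINARIES}
Let $G$ be a connected undirected graph on $\{1,\dots,n\}$, $n\ge2$, with neighbor sets $\cN_i$. Agent $i$ has position $\vx_i\in\R^d$, $d\in\{2,3\}$, and optical axis $\va_i\in\Sp^{d-1}$. For neighbors we write
\begin{equation}
r_{ij}\doteq\norm{\vx_j-\vx_i},\qquad \vu_{ij}\doteq(\vx_j-\vx_i)/r_{ij}.
\end{equation}
The unsigned angle between vectors is $\ang(\cdot,\cdot)$, which is also our metric on the sphere. If $\norm{\vy}<\norm{\vw}$, then
\begin{equation}\label{eq:perturb}
\ang(\vw,\vw+\vy)\le\arcsin\frac{\norm\vy}{\norm\vw}\le\frac\pi2\frac{\norm\vy}{\norm\vw}.
\end{equation}
We fix $\phi\in(0,\pi)$ and set $\alpha\doteq\phi/2$ and $\gamma\doteq\pi-\phi$. A camera with axis $\va$ sees the cone
\begin{equation}
\cK(\va)\doteq\{\vw\in\R^d:\va^\trp\vw>\norm\vw\cos\alpha\},
\end{equation}
which is open, convex, and does not contain the origin.

\begin{lemma}\label{lem:bisector}
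For unit vectors $\va,\vb$, the following are equivalent:
\begin{enumerate}
\item some $\vw$ satisfies $\vw\in\cK(\va)$ and $-\vw\in\cK(\vb)$;
\item $\ang(\va,\vb)>\gamma$;
\item $\va-\vb\in\cK(\va)$ and $\vb-\va\in\cK(\vb)$.
\end{enumerate}
When they hold, $\norm{\va-\vb}>2\cos\alpha$.
\end{lemma}
\begin{proof}
Statement 2 says that $\ang(\va,-\vb)<2\alpha$, so it follows from statement 1 by the triangle inequality. If it holds, then $\va-\vb$ bisects the angle between $\va$ and $-\vb$ and has length $2\cos(\ang(\va,-\vb)/2)$. This gives statement 3 and the bound. Statement 3 implies statement 1.
\end{proof}

\begin{definition}
A \emph{coloring} of $G$ is a tuple $\va\in(\Sp^{d-1})^n$ with $\ang(\va_i,\va_j)>\gamma$ on every edge. The set of colorings is $\cC$.
\end{definition}
These are the homomorphisms from $G$ to a Borsuk graph. The \emph{circular chromatic number} $\chi_c(G)$ is the least length of a circle on which the vertices can be placed with neighbors at arc distance at least one \cite{zhu}.

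The next two results are used only in Section~\ref{sec:3d}.
\begin{lemma}[{\cite[Thm.~1.2]{iso}}]\label{lem:iso}
Let $0<\gamma<\pi$. A measurable subset of $\Sp^2$ of diameter at most $\gamma$ has at most the area of a cap of radius $\gamma/2$. If equality holds, its closure is such a cap.
\end{lemma}

A \emph{flip sequence} for a Boolean formula is a sequence of satisfying assignments, each differing from the previous one in a single variable.
\begin{lemma}[{\cite[Sec.~3.3]{gkmp}}]\label{lem:sat}
It is PSPACE-complete to decide whether two satisfying assignments of a 3-CNF formula are joined by a flip sequence. For arbitrarily large $m$, there is a 3-CNF formula with $m$ variables and $O(m^2)$ clauses having two assignments that are joined, but only by flip sequences of length $2^{\Omega(m)}$.
\end{lemma}

\section{BEARING-ONLY FORMATION CONTROL}
A state $(\vx,\va)$ is \emph{visible} if
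\begin{equation}\label{eq:fov}
\vx_j-\vx_i\in\cK(\va_i)\quad\text{for all $i$ and all $j\in\cN_i$}.
\end{equation}
The open set of visible states is denoted by $\cX$. Condition \eqref{eq:fov} imposes the viewing cone itself, and implies the pairwise angle bounds used in \cite{source}. It excludes collisions between neighbors. We do not model occlusions or collisions between agents that are not neighbors.

\begin{problem}\label{prob}
Given a target $(\vx^*,\va^*)\in\cX$ with bearings $\vu_{ij}^*$ and an initial state in $\cX$, move the agents and cameras continuously so that the state remains in $\cX$ and $\vu_{ij}(t)\to\vu_{ij}^*$ on every edge.
\end{problem}

If the target is infinitesimally bearing rigid, its bearings determine it up to translation and scale \cite{zhao}. We will not need this assumption. We call the target \emph{reachable} from a state if a path in $\cX$ joins the two.

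\begin{lemma}\label{lem:necessary}
A motion solving Problem~\ref{prob} exists if and only if the target is reachable from the initial state.
\end{lemma}
\begin{proof}
A path to the target is a solution. Conversely, along a solution, $(\vx(t),\va^*)$ is visible for some large $t$. With the positions held fixed, the admissible axes of agent $i$ are the unit vectors of the convex cone $\bigcap_{j\in\cN_i}\cK(\vu_{ij})$, so $\va(t)$ can be turned to $\va^*$ within $\cX$. With the axes held fixed, \eqref{eq:fov} is convex in $\vx$, so $\vx(t)$ can then be moved straight to $\vx^*$.
\end{proof}

We first describe $\cX$ in either dimension. We then find its components in 2-D and construct the controller.

\subsection{The backward flow}
Suppose that the cameras are held fixed and every agent follows $\dot\vx_i=-\va_i$. The vector $\vx_j-\vx_i$ then moves with velocity $\va_i-\va_j$, which lies in $\cK(\va_i)$ by Lemma~\ref{lem:bisector}. Every view is preserved. Up to scale, the team approaches a formation that lies on a sphere, with all cameras facing the center.

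\begin{theorem}\label{thm:retract}
The set $\cX$ strongly deformation retracts onto $\{(-\va,\va):\va\in\cC\}$, with the axes held fixed. In particular, $(\vx,\va)\mapsto\va$ is a homotopy equivalence from $\cX$ onto $\cC$, and two visible states are joined in $\cX$ if and only if their axes are joined in $\cC$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:bisector}, the axes of a visible state form a coloring, and $(-\va,\va)$ is visible for every coloring $\va$. For $(\vx,\va)\in\cX$ and $s\in[0,1]$, consider $((1-s)\vx-s\va,\va)$. Its edge vectors
\[
(1-s)(\vx_j-\vx_i)+s(\va_i-\va_j)
\]
lie in $\cK(\va_i)$ by convexity. This homotopy starts at the identity, ends at $(-\va,\va)$, and fixes all states of that form.
\end{proof}

\begin{corollary}\label{cor:chi}
For $d=2$, a visible state exists if and only if
\begin{equation}
\phi>\pi\Big(1-\frac{2}{\chi_c(G)}\Big).
\end{equation}
\end{corollary}
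\begin{proof}
On the unit circle, the largest separation that can be achieved on all edges at once is $2\pi/\chi_c(G)$. Hence $\cC$ is nonempty exactly when $\gamma<2\pi/\chi_c(G)$.
\end{proof}

Since $\chi_c$ is at most the chromatic number, any aperture suffices for a bipartite graph. By the four color theorem, any aperture above $90^\circ$ suffices for a planar graph, although its edges may cross in the resulting formation.

\subsection{Winding numbers}
For the rest of this section, $d=2$ and $\va_i=[\cos\theta_i,\sin\theta_i]^\trp$. Let $\beta_{ij}\in(-\alpha,\alpha)$ be the signed angle from $\va_i$ to $\vu_{ij}$, that is, the position of $j$ in the image of $i$. For a coloring, let $\Delta_{ij}\in(-\phi,\phi)$ be the signed angle from $\va_i$ to $-\va_j$. Then $\Delta_{ji}=-\Delta_{ij}$, and in a visible state
\begin{equation}\label{eq:Delta}
\Delta_{ij}=\beta_{ij}-\beta_{ji}\equiv\theta_j-\theta_i-\pi\pmod{2\pi}.
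\end{equation}

\begin{definition}
The \emph{winding number} of an oriented cycle $Z$ of $G$ is $w(Z)\doteq\frac1\pi\sum_{(i,j)\in Z}\Delta_{ij}$.
\end{definition}
By \eqref{eq:Delta}, $w(Z)$ is an integer with the parity of the length of $Z$. Regrouping the sum by vertices shows that $\pi w(Z)$ is the sum of the signed angles that the agents on $Z$ see from their predecessors to their successors. It can thus be computed from the bearings alone.

\begin{theorem}\label{thm:winding}
For $d=2$, two visible states are joined in $\cX$ if and only if they have the same winding number on every cycle. Each component of $\cX$ is homotopy equivalent to a circle.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:retract}, we may work in $\cC$. Winding numbers are continuous and integer valued, hence constant on components. Fix the winding numbers $w$ of some coloring. Let $\Pi$ be the set of antisymmetric edge functions $\Delta$ with $\abs{\Delta_{ij}}<\phi$ and with sum $\pi w(Z)$ on every cycle $Z$. This set is convex.

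The map $\va\mapsto(\va_1,\Delta)$ sends the colorings with winding numbers $w$ to $\Sp^1\times\Pi$. It has a continuous inverse, obtained by propagating $\theta_j=\theta_i+\pi+\Delta_{ij}$ from agent 1. The propagation is consistent modulo $2\pi$ because the cycle sums are those of an actual coloring. Hence these colorings form a connected set homeomorphic to $\Sp^1\times\Pi$.
\end{proof}

It suffices to compare the fundamental cycles of a spanning tree. As an example, if $G$ is a cycle, the components correspond to the integers $w\equiv n\pmod 2$ with $\abs w<n\phi/\pi$. A triangle with $\phi>\pi/3$ has two components, one for each orientation.

\subsection{Control synthesis}
We now assume that agent $i$ commands $\dot\vx_i$ and $\omega_i\doteq\dot\theta_i$. It measures only its own axis $\va_i$, through a compass, and the angles $\beta_{ij}$, $j\in\cN_i$. Let $R$ be an upper bound on the initial edge lengths. Scale the target so that its edges have length at least one, and mark its quantities with a star. Define
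\begin{equation}\label{eq:constants}
\begin{gathered}
\mu\doteq\alpha-\max_{i,\,j\in\cN_i}\abs{\beta_{ij}^*},\\
\eta\doteq\min\Big\{\frac\mu3,\frac1n\Big\},\qquad
\rho\doteq\frac{3n^{3/2}R}{\mu\cos\alpha}.
\end{gathered}
\end{equation}
Since $n\ge2$ and $0<\mu<\pi/2$, we have
\begin{equation}\label{eq:rho}
\frac{2R}{\rho\cos\alpha}=\frac{2\mu}{3n^{3/2}}\le\eta\le\frac12.
\end{equation}
Agent $i$ stores $n,\eta,\rho$ and its own part of the target, namely $\vx_i^*$, $\va_i^*$, $\vu_{ij}^*$ and $\Delta_{ij}^*$. It forms the errors
\begin{equation}
e_{ij}\doteq2\beta_{ij}-\Delta_{ij}^*.
\end{equation}
The reason for this choice is that a long backward motion makes $2\beta_{ij}$ close to $\Delta_{ij}$. The position of a neighbor in the image then reveals where that neighbor is looking, which removes the need for communication.

Let $b:\R\to[0,1]$ equal zero on $(-\infty,-2\eta]$, equal one on $[-\eta,\infty)$, and be linear in between. Let $\perp$ denote rotation by $\pi/2$. The agents start together and run four stages, with $\omega_i=0$ except in the second.
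\begin{enumerate}
\item \emph{Backward motion.} For one unit of time, $\dot\vx_i=-\rho\va_i$.
\item \emph{Three sweeps.} For $s=+1,-1,+1$ in turn, each for a time $2\pi n$,
\begin{equation}\label{eq:sweep}
\omega_i=s\,b\Big(\min_{j\in\cN_i}s\,e_{ij}\Big),\qquad
\dot\vx_i=-\rho\,\omega_i\va_i^\perp.
\end{equation}
In the first two sweeps, agent 1 stops for the rest of the sweep as soon as $\va_1=\va_1^*$. In the third, every agent stops as soon as $\va_i=\va_i^*$.
\item \emph{Reshaping.} For one unit of time, $\dot\vx_i=\rho(\va_i^*+\vx_i^*)$.
\item \emph{Regulation.} From then on,
\begin{equation}\label{eq:gradient}
\dot\vx_i=\sum_{j\in\cN_i}(\vu_{ij}-\vu_{ij}^*).
\end{equation}
\end{enumerate}
The first two stages play the roles of the normal and tangential fields of \cite{source}. During the sweeps, each agent circles its own starting point while looking at it. Equation \eqref{eq:gradient} is a known bearing-only gradient law, see \cite{acc}.

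\begin{lemma}\label{lem:safe}
From any visible initial state with all $r_{ij}\le R$, the solution exists and remains visible throughout the first two stages.
\end{lemma}
\begin{proof}
The first stage preserves \eqref{eq:fov} by Lemma~\ref{lem:bisector}. Between the finitely many switching and stopping times, \eqref{eq:sweep} is locally Lipschitz on $\cX$. Consider the sweeps for as long as the state is visible. With $\vc\doteq\vx(0)$, we have $\vx_i=\vc_i-\rho\va_i$, and so
\begin{equation}\label{eq:edge}
\vx_j-\vx_i=\vc_j-\vc_i+\rho(\va_i-\va_j).
\end{equation}
The vector $\va_i-\va_j$ is longer than $2\cos\alpha$ and makes the signed angle $\Delta_{ij}/2$ with $\va_i$. By \eqref{eq:perturb} and \eqref{eq:rho},
\begin{equation}\label{eq:read}
\abs{\beta_{ij}+\beta_{ji}}=\abs{2\beta_{ij}-\Delta_{ij}}\le\frac{\pi R}{2\rho\cos\alpha}\le\eta.
\end{equation}
The inner product of \eqref{eq:edge} with $\vu_{ij}$ gives
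\begin{equation}\label{eq:range}
r_{ij}\ge\rho(\cos\beta_{ij}+\cos\beta_{ji})-R>\rho\cos\beta_{ij}.
\end{equation}
Hence $\lambda_{ij}\doteq\rho\cos\beta_{ij}/r_{ij}$ lies in $(0,1)$. Differentiating \eqref{eq:edge} shows that $\vu_{ij}$ turns at the rate $\lambda_{ij}\omega_i+\lambda_{ji}\omega_j$, so
\begin{equation}\label{eq:betadot}
\dot\beta_{ij}=-(1-\lambda_{ij})\omega_i+\lambda_{ji}\omega_j.
\end{equation}

Suppose that $\beta_{ij}\ge\alpha-\eta/2$. Since $\abs{\Delta_{ij}^*}\le2\alpha-2\mu$, we have $e_{ij}\ge2\mu-\eta\ge5\eta$. Also $e_{ij}+e_{ji}=2(\beta_{ij}+\beta_{ji})\le2\eta$, so $e_{ji}\le-3\eta$. If $s=+1$, then $\omega_j=0$ and $\omega_i\ge0$. If $s=-1$, then $\omega_i=0$ and $\omega_j\le0$. In both cases \eqref{eq:betadot} gives $\dot\beta_{ij}\le0$. Symmetrically, $\dot\beta_{ij}\ge0$ whenever $\beta_{ij}\le-\alpha+\eta/2$. Therefore
\[
\abs{\beta_{ij}(t)}\le\max\{\abs{\beta_{ij}(1)},\,\alpha-\eta/2\}<\alpha.
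\]
Together with \eqref{eq:range} and $\vx=\vc-\rho\va$, this confines the state to a compact subset of $\cX$. The solution thus continues to the end of the sweeps.
\end{proof}

\begin{lemma}\label{lem:align}
If, in addition, the initial state has the winding numbers of the target, then $\va=\va^*$ after the sweeps.
\end{lemma}
\begin{proof}
At the start of the sweeps, $\Delta-\Delta^*$ sums to zero on every cycle. Hence there are real numbers $\xi_i$ with
\begin{equation}\label{eq:lift}
\xi_j-\xi_i=\Delta_{ij}-\Delta_{ij}^*
\end{equation}
on every edge. Choose $\xi_1\in(-2\pi,0]$ congruent to $\theta_1-\theta_1^*$ modulo $2\pi$. By \eqref{eq:Delta}, $\xi_i\equiv\theta_i-\theta_i^*$ for all $i$. Letting $\dot\xi_i=\omega_i$ preserves these congruences and \eqref{eq:lift}. On every edge and at all times, \eqref{eq:lift} and \eqref{eq:read} give
\begin{equation}\label{eq:xi}
\abs{\xi_j-\xi_i}<2\pi,\qquad\abs{e_{ij}-(\xi_j-\xi_i)}\le\eta.
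\end{equation}

\emph{First sweep.} Every $\xi_i$ is nondecreasing, and agent 1 stops exactly when $\xi_1=0$. An agent attaining $\min_i\xi_i$ has $e_{ij}\ge-\eta$ for all its neighbors. While this minimum is negative, such an agent has not stopped, so the minimum grows at unit rate. It starts above $-2\pi n$ by \eqref{eq:xi}. The sweep therefore ends with $\xi_1=0$ and all $\xi_i\ge0$.

\emph{Second sweep.} Agent 1 does not move. The maximum starts below $2\pi n$ and, by the symmetric argument, falls at unit rate while it is positive. The sweep ends with all $\xi_i\le0$.

We claim that throughout this sweep $\xi_i\ge-3\eta k$, where $k$ is the graph distance from $i$ to agent 1. This holds for $k=0$. For $k\ge1$, take a neighbor $j$ at distance $k-1$ and assume the claim for $j$. Whenever $\xi_i\le-3\eta k$, \eqref{eq:xi} gives $e_{ij}\ge2\eta$, and so $\omega_i=0$. Since $\xi_i$ starts nonnegative, the claim follows. As $\eta\le1/n$, the sweep ends with all $\xi_i\in(-3,0]$.

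\emph{Third sweep.} Since $3<2\pi$, each agent now stops exactly when $\xi_i=0$. The minimum again grows at unit rate while it is negative, so all $\xi_i$ reach zero.
\end{proof}

\begin{theorem}\label{thm:control}
Let $d=2$, and consider any visible target and any visible initial state with all $r_{ij}\le R$. The following are equivalent:
\begin{enumerate}
\item some motion solves Problem~\ref{prob};
\item the two states have the same winding numbers;
\item the four-stage controller solves Problem~\ref{prob}.
\end{enumerate}
In that case the controller makes the positions converge and the bearing errors decay exponentially, and each camera turns through at most $6\pi n$ in total.
\end{theorem}
\begin{proof}
Statement 3 implies statement 1, which implies statement 2 by Lemma~\ref{lem:necessary} and Theorem~\ref{thm:winding}. Assume statement 2. By Lemmas~\ref{lem:safe} and \ref{lem:align}, the team reaches $(\vc-\rho\va^*,\va^*)$ within $\cX$. The bound on the rotation follows from $\abs{\omega_i}\le1$.

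Let $\hat\vx_i\doteq\vc_1+\rho\vx_i^*$, and let $\cB\subset\R^{2n}$ be the closed ball with center $\hat\vx$ and radius $R\sqrt{n^3/3}$. For $\vx\in\cB$, each edge vector differs from $\rho(\vx_j^*-\vx_i^*)$ by at most $\sqrt2$ times this radius, which is less than $\rho\mu/3$. By \eqref{eq:perturb}, $\ang(\vu_{ij},\vu_{ij}^*)\le\pi\mu/6<\mu$. Thus $(\vx,\va^*)$ is visible for all $\vx\in\cB$.

The third stage moves along a segment to $\vc+\rho\vx^*$. This point lies in $\cB$, because
\[
\sum_i\norm{\vc_i-\vc_1}^2\le R^2\sum_{k=0}^{n-1}k^2\le R^2n^3/3.
\]
Both ends of the segment are visible with axes $\va^*$, so the whole segment is visible.

The last stage is the descent flow $\dot\vx=-\nabla V$ of the convex function
\begin{align*}
V(\vx)&\doteq\sum_{\{i,j\}}\big(r_{ij}-\vu_{ij}^{*\trp}(\vx_j-\vx_i)\big)\\
&=\tfrac12\sum_{\{i,j\}}r_{ij}\norm{\vu_{ij}-\vu_{ij}^*}^2,
\end{align*}
where the sums run over edges. Since $V(\hat\vx)=0$, convexity gives $\frac{d}{dt}\frac12\norm{\vx-\hat\vx}^2\le-V\le0$. Hence the solution stays in $\cB$, where it is visible and the edge lengths are bounded above and away from zero.

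Let $\bar\vx$ be the orthogonal projection of $\vx\in\cB$ onto the kernel of the quadratic form $Q(\vx)\doteq\sum_{\{i,j\}}((\vu_{ij}^{*\perp})^\trp(\vx_j-\vx_i))^2$. This kernel contains $\hat\vx$, so $\bar\vx\in\cB$. The bearings of $\bar\vx$ are parallel to the desired ones and within $\mu$ of them, so $V(\bar\vx)=0$. From $1-\cos\vartheta\ge\frac12\sin^2\vartheta$ we get $V\ge Q/(2\max r_{ij})$. Therefore $V\ge\kappa\norm{\vx-\bar\vx}^2$ on $\cB$ for some $\kappa>0$. Convexity also gives $V\le\norm{\nabla V}\norm{\vx-\bar\vx}$. Combining these,
\[
\dot V=-\norm{\nabla V}^2\le-\kappa V.
\]
The bearing errors decay exponentially. By \eqref{eq:gradient} so do the velocities, and the positions converge.
\end{proof}

\begin{remark}
Theorem~\ref{thm:control} has no exceptional set of initial states, and a neighbor may start arbitrarily close to the border of an image. It is a convergence result for a scheduled maneuver, and does not assert Lyapunov stability: a team that starts at the target also performs the maneuver.
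\end{remark}

\section{FORMATIONS IN 3-D}\label{sec:3d}
Theorem~\ref{thm:retract} also holds for $d=3$, but colorings by $\Sp^2$ behave very differently. We first show that a group of cameras can be forced to turn almost as one rigid body. We then hinge such groups together so that they evaluate a Boolean formula.

\subsection{Rigid groups of cameras}
\begin{proposition}\label{prop:rigid}
Let $0<\gamma<\pi$. Every Borel map $g:\Sp^2\to\Sp^2$ satisfying
\begin{equation}\label{eq:hom}
\ang(\vp,\vq)>\gamma\ \Longrightarrow\ \ang(g(\vp),g(\vq))\ge\gamma
\end{equation}
is orthogonal.
\end{proposition}
\begin{proof}
Let $\sigma$ be the normalized area, $B(\vy)$ the open cap of radius $r\doteq\gamma/2$ about $\vy$, and $A\doteq\sigma(B(\vy))$. Call a Borel set \emph{small} if any two of its points are less than $\gamma$ apart. By \eqref{eq:hom}, the preimage of a small set has diameter at most $\gamma$. By Lemma~\ref{lem:iso}, the probability measure $\nu(E)\doteq\sigma(g^{-1}(E))$ satisfies
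\begin{equation}\label{eq:small}
\nu(E)\le A\quad\text{for every small }E.
\end{equation}

\emph{Step 1: the only probability measure satisfying \eqref{eq:small} is $\sigma$.}
Average the rotated copies of such a measure $\nu$ against a continuous probability density on $SO(3)$. The result satisfies \eqref{eq:small} and has a continuous density, and it converges weakly to $\nu$ as the averaging density concentrates at the identity. We may therefore assume that $\nu$ has a continuous density $h$. The function $\vy\mapsto\nu(B(\vy))$ is continuous, is at most $A$, and has mean $A$ by Fubini's theorem. So it equals $A$ everywhere.

Take polar coordinates $(\ell,\tau)$ about any $\vy$, and let $f(\tau)\doteq h(r,\tau)-h(r,\tau+\pi)$. For a fixed $\zeta>0$, define
\[
E_s\doteq\{(\ell,\tau):\ell<r+s(f(\tau)-\zeta)\}.
\]
We claim that $E_s$ is small for all sufficiently small $s>0$. Since $f(\tau+\pi)=-f(\tau)$, there is $\tau_0>0$ such that $f(\tau)+f(\tau')<2\zeta$ whenever $\tau'$ is within $\tau_0$ of $\tau+\pi$. Two points of $E_s$ with such polar angles are less than $2r$ apart, by the triangle inequality through $\vy$. For the remaining pairs of angles, compactness bounds the distance between points of the closed cap by a constant less than $\gamma$. Passing to $E_s$ adds only $O(s)$, which proves the claim.

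Thus $\nu(E_s)\le A=\nu(E_0)$. Differentiating at $s=0$ and then letting $\zeta\to0$ gives
\[
0\ge\int_0^{2\pi}f(\tau)h(r,\tau)\,d\tau=\frac12\int_0^{2\pi}f(\tau)^2\,d\tau.
\]
Hence $f=0$. As $\vy$ was arbitrary, $h$ takes equal values at any two points at distance $\gamma$. Any two sufficiently close points are both at distance $\gamma$ from some third point. So $h$ is locally constant, and $\nu=\sigma$.

\emph{Step 2: $g$ is orthogonal.}
By Step 1, $g$ preserves $\sigma$. Each set $g^{-1}(B(\vy))$ therefore attains equality in Lemma~\ref{lem:iso}. Its closure is a cap $\overline{B(F(\vy))}$, from which it differs by a null set. Consequently
\[
\sigma\big(B(F(\vy))\cap B(F(\vy'))\big)=\sigma\big(B(\vy)\cap B(\vy')\big).
\]
As a function of the distance between the centers, the area of such an intersection decreases strictly on $[0,\gamma]$ and vanishes afterwards. So $F$ preserves all distances below $\gamma$. On each $B(\vy)$ it preserves inner products, and thus agrees with a unique orthogonal matrix. Overlapping caps give the same matrix, so $F$ is orthogonal.

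Finally, $\vy\in B(g(\vp))$ implies $\vp\in\overline{B(F(\vy))}$. That is, $B(F(g(\vp)))\subset\overline{B(\vp)}$, which forces $F(g(\vp))=\vp$.
\end{proof}

For a finite set $N\subset\Sp^2$, let $H(N)$ be the graph on $N$ that joins points more than $\gamma$ apart. Every rotation of $N$ is a coloring of $H(N)$. The next lemma is an approximate converse.

\begin{lemma}\label{lem:frame}
For every finite $M\subset\Sp^2$ and $\varepsilon>0$, there is a finite $N\supset M$ such that $H(N)$ is connected and every coloring of $H(N)$ is within $\varepsilon$ of some orthogonal map at all points of $M$.
\end{lemma}
\begin{proof}
Take increasing finite sets $N_k\supset M$ with dense union. Suppose that every $H(N_k)$ has a coloring $f_k$ that is not within $\varepsilon$ of any orthogonal map on $M$. A diagonal subsequence converges pointwise to a map $f$ on $\bigcup_kN_k$ that satisfies \eqref{eq:hom}. Let $\Gamma\subset\Sp^2\times\Sp^2$ be the closure of the graph of $f$. If $(\vp,\vy),(\vq,\vy')\in\Gamma$ and $\ang(\vp,\vq)>\gamma$, then $\ang(\vy,\vy')\ge\gamma$.

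The fiber of $\Gamma$ over each $\vp$ is compact and nonempty. Define $g=f$ on $M$, and elsewhere let $g(\vp)$ be the lexicographically least point of the fiber. This map is Borel and satisfies \eqref{eq:hom}, so it is orthogonal. The subsequence converges to $g$ on $M$, a contradiction.

Hence some $N_k$ has the approximation property, and so does every finite superset. The infinite graph on $\Sp^2$ is connected, since nearby points have a common neighbor. Adding finitely many points therefore makes $H(N)$ connected.
\end{proof}

\subsection{Complexity of reachability}
An instance of the \emph{reachability problem} consists of a connected graph and two visible states with rational coordinates. The question is whether a path in $\cX$ joins them. The \emph{total rotation} of a path is the sum of the lengths of the curves $\va_i(\cdot)$.

\begin{theorem}\label{thm:hard}
Let $d=3$, and fix any $\phi\in(0,\pi)$.
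\begin{enumerate}
\item The reachability problem is PSPACE-hard. It is PSPACE-complete if $\cos\phi$ is rational.
\item For arbitrarily large $n$, there are instances in which the two states are joined, but every path joining them has total rotation $2^{\Omega(\sqrt n)}$. The implied constant depends only on $\phi$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:retract}, we may work with colorings. We reduce from the problem in Lemma~\ref{lem:sat}.

\emph{Geometry.} For a small $\delta>0$, take $\bar\vp,\bar\vq\in\Sp^2$ at distance $L\doteq\gamma+\delta/3$. Let $\vp(\tau)$ be the point at distance $\delta$ from $\bar\vp$ with polar angle $\tau$, measured from the direction toward $\bar\vq$. Let $\vq(t)$ be the point at distance $3\delta/4$ from $\bar\vq$ with polar angle $t$, measured from the direction away from $\bar\vp$. Spherical distance is smooth near pairs at distance $\gamma$, so, uniformly in $\tau$ and $t$,
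\begin{subequations}\label{eq:taylor}
\begin{align}
\ang(\vp(\tau),\vq(t))&=\gamma+\delta\,\Psi(\tau,t)+O(\delta^2),\label{eq:taylora}\\
\ang(\bar\vp,\vq(t))&=L+\tfrac34\delta\cos t+O(\delta^2),\label{eq:taylorb}
\end{align}
\end{subequations}
where $\Psi(\tau,t)\doteq\frac13+\frac34\cos t-\cos\tau$. Fix $\delta$ so that both remainders are at most $\delta/100$ in absolute value. Apply Lemma~\ref{lem:frame} with $\varepsilon\doteq\delta/600$ and
\[
M\doteq\{\bar\vp,\bar\vq,\vp(0),\vp(\tfrac{2\pi}3),\vp(\tfrac{4\pi}3),\vq(0),\vq(\pi)\}.
\]
This gives a graph $H=H(N)$ that depends only on $\phi$.

\emph{The graph.} Take a 3-CNF formula with $m$ variables. Delete the clauses that contain a variable and its negation, and repeat literals so that every clause has three, numbered $k=0,1,2$. Take copies $H_0$, $H_v$ and $H_C$ of $H$: one base copy, one for each variable $v$, and one for each clause $C$. Identify the vertex $\bar\vq$ of each $H_v$ with that of $H_0$, and the vertex $\bar\vp$ of each $H_C$ with that of $H_0$. If literal $k$ of $C$ is $v$, join $\vp(2\pi k/3)$ in $H_C$ to $\vq(0)$ in $H_v$. If it is $\neg v$, use $\vq(\pi)$ instead. We call these added edges \emph{links}. The resulting graph $G$ is connected, and its size is linear in the number of variables and clauses.

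\emph{From flip sequences to paths.} Color $H_0$ by the identity, $H_v$ by the rotation through $t_v$ about $\bar\vq$, and $H_C$ by the rotation through $\tau_C$ about $\bar\vp$. This respects the identifications and all edges within the copies. By \eqref{eq:taylora}, link $k$ of $C$ is also respected if
\begin{equation}\label{eq:link}
\tfrac13\pm\tfrac34\cos t_v-\cos(\tau_C+2\pi k/3)\ge\tfrac1{12},
\end{equation}
where $\pm$ is the sign of the literal. Inequality \eqref{eq:link} holds in two situations: when $\pm\cos t_v=1$, for every $\tau_C$; and when $\cos(\tau_C+2\pi k/3)\le-\frac12$, for every $t_v$.

Given a satisfying assignment, put $t_v=0$ for true variables and $t_v=\pi$ for false ones. In each clause, \emph{select} a true literal $k$ by putting $\tau_C=-2\pi k/3$. The selected link is in the first situation, and the other two are in the second. We call the result a \emph{standard coloring}.

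The selection can be changed to another true literal by turning $\tau_C$ along the arc of length $2\pi/3$. The two links involved remain in the first situation. The angle $\tau_C+2\pi k/3$ of the third link remains in $[2\pi/3,4\pi/3]$ modulo $2\pi$, so that link remains in the second. Now suppose that two satisfying assignments differ only in $v$. In each clause, the literals involving $v$ are false under one of the two assignments, so the clause has a true literal not involving $v$. After selecting these literals, we can turn $t_v$ freely. Hence a flip sequence yields a path between any standard colorings of its endpoints.

\emph{From paths to flip sequences.} Let $\va$ be any coloring of $G$. Let $\vartheta_v$ be the angle between the color of $\bar\vp$ in $H_0$ and the color of $\vq(0)$ in $H_v$, and put
\[
s_v(\va)\doteq(\vartheta_v-L)/\delta.
\]
We claim that every clause contains a literal with $\pm s_v(\va)>1/8$.

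An orthogonal map applied to all colors does not change $s_v$. We may thus assume that the vertices $M$ of $H_0$ are colored within $\varepsilon$ of the identity. Those of $H_v$ are colored within $\varepsilon$ of an orthogonal map, which must move $\bar\vq$ by at most $2\varepsilon$. Composing it with a rotation of angle at most $2\varepsilon$ gives an orthogonal map that fixes $\bar\vq$ and is accurate to $3\varepsilon$. So the colors of $\vq(0)$ and $\vq(\pi)$ in $H_v$ are within $3\varepsilon$ of $\vq(t_v)$ and $\vq(t_v+\pi)$, for some $t_v$.

Likewise, the three link vertices of $H_C$ are colored within $3\varepsilon$ of three equally spaced points $\vp(\tau)$. One of them has $\cos\tau\ge1/2$. Since its link is respected, \eqref{eq:taylora} gives
\[
0<\tfrac13\pm\tfrac34\cos t_v-\tfrac12+\tfrac1{100}+\tfrac{6\varepsilon}\delta.
\]
By \eqref{eq:taylorb}, $\abs{s_v-\frac34\cos t_v}\le\frac1{100}+\frac{4\varepsilon}\delta=\frac1{60}$. Hence $\pm s_v>\frac16-\frac1{50}-\frac1{60}>\frac18$, as claimed.

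Let $z(\va)$ be the assignment in which $v$ is true exactly when $s_v(\va)>0$. It satisfies the formula, and for a standard coloring it is the assignment we started from. Suppose that colorings $\va$ and $\va'$ differ by at most $\delta/16$ at every vertex. Then $\abs{s_v(\va)-s_v(\va')}\le1/8$, so the literals supplied by the claim for $\va$ are true in both $z(\va)$ and $z(\va')$. These literals satisfy all clauses. Changing the differing variables one at a time therefore joins $z(\va)$ to $z(\va')$ by at most $m$ flips. By uniform continuity, every path of colorings yields a flip sequence. A path of total rotation $\Lambda$ yields one with at most
\begin{equation}\label{eq:count}
m(16\Lambda/\delta+1)
\end{equation}
flips.

\emph{Conclusion.} Standard colorings use a finite set of directions that depends only on $\phi$. Rational points are dense in $\Sp^2$. We can thus move each of these directions to a rational one along an arc so short that pairs more than $\gamma$ apart remain so. This does not change the component of any standard coloring. The states $(-\va,\va)$ obtained from the two given assignments form a rational instance, computable in polynomial time. They are joined if and only if the assignments are, which proves PSPACE-hardness.

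If $\cos\phi$ is rational, then $\cX$ is defined by rational polynomials of degree at most four. Deciding whether two rational points lie in the same component of such a set is in PSPACE \cite{canny}.

For the second statement, use the formulas in Lemma~\ref{lem:sat}, for which $n=O(m^2)$. The short arcs change the total rotation by only $O(n)$, so \eqref{eq:count} gives $\Lambda\ge2^{\Omega(m)}\ge2^{\Omega(\sqrt n)}$.
\end{proof}

\section{CONCLUSIONS}
For identical steerable cameras on an undirected graph, keeping all neighbors in view is a coloring problem for the optical axes. In 2-D its components are indexed by winding numbers. Single integrators with a compass, a common starting time, one designated agent and a bound on the initial edge lengths can then attain, without ranges or communication, every set of bearings that a fully informed planner can. In 3-D the same constraints make reachability PSPACE-hard at every aperture below $\pi$.

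The backward flow relies on mutual sensing and equal apertures, and our controller needs room to enlarge the formation. It remains open whether a time-invariant bearing-only law can cover an entire component in 2-D, and what replaces Theorem~\ref{thm:retract} for directed sensing graphs.

\end{document}
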